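# Newton-like inertial dynamics for monotone inclusions with non-integrable errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Newton-like inertial system of Attouch and László for a maximally monotone operator with a zero on a Hilbert space $\mathcal H$. We keep their parameters $\alpha>1$, $\beta\ge0$ and $\lambda(t)=\lambda t^2$ with $\lambda>(\alpha-1)^{-2}$. Their convergence theorem requires the accumulated error $E(t)=\int_{t_0}^t r\,e(r)\,dr$ to have bounded variation. We replace this by a much weaker condition. Let $E=QF$, where $Q$ is a bounded operator from a Banach space $\mathcal X$ into $\mathcal H$. Assume that $F$ is continuous and that the norms of any $n$ non-overlapping increments of $F$ sum to at most $b_1+\dots+b_n$, with $(b_n)$ nonincreasing. Weak convergence of the trajectories and the fast decay of the velocity and of the residual then hold whenever $\sum b_n\tau_n(Q)<+\infty$. Here $\sqrt n\,\tau_n(Q)$ is the 2-summing norm of $Q^*$ computed with $n$ vectors. When $\mathcal H$ is infinite-dimensional and $\mathcal X$ is a Hilbert space, the criterion is exact for every $Q$ and every $(b_n)$: if the series diverges, some error of this class sends all trajectories to infinity for a suitable convex subdifferential.

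## 1 Introduction

Consider a real Hilbert space $\mathcal H$ and a maximally monotone operator $A:\mathcal H\to2^{\mathcal H}$ with $S=A^{-1}(0)\neq\emptyset$. We write $J_{\lambda A}=(I+\lambda A)^{-1}$ for its resolvent and $A_\lambda=\lambda^{-1}(I-J_{\lambda A})$ for its Yosida regularization. To approach $S$, Attouch and László [3] proposed the system

$$\text{(DIN-AVD)}\qquad \ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac{d}{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))=e(t),\qquad t\ge t_0>0,$$

in which $e$ is a locally integrable error and

$$\alpha>1,\qquad\beta\ge0,\qquad\lambda(t)=\lambda t^2,\qquad\lambda>\frac1{(\alpha-1)^2}.\tag{1}$$

Their main result [3, Theorem 2] assumes

$$\int_{t_0}^{+\infty}t^3\|e(t)\|^2dt<+\infty\qquad\text{and}\qquad\int_{t_0}^{+\infty}t\|e(t)\|\,dt<+\infty.\tag{2}$$

It states that every trajectory converges weakly to a point of $S$, with $\|\dot x(t)\|=o(1/t)$ and $\|A_{\lambda(t)}(x(t))\|=o(1/t^2)$.

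The second condition in (2) says that the *accumulated error*

$$E(t)=\int_{t_0}^t r\,e(r)\,dr$$

has bounded variation. It takes no account of cancellations in $e$, or of the directions in which $e$ acts. We determine how these two features allow the variation of $E$ to be infinite.

### 1.1 Inertial dynamics and Yosida regularization

Attouch and Maingé [4] studied damped second-order equations governed by cocoercive operators. Attouch and Peypouquet [5] combined vanishing damping with a Yosida index of order $t^2$, which gives (DIN-AVD) with $\beta=0$.

Later work added a splitting structure (Boţ and Hulett [8]), a Tikhonov term (Boţ, Csetnek and László [7]) and time rescaling (Le and Simonetto [15]). For $\beta=0$ and $e=0$, Marcavillaca and Roldán [17] obtained strong convergence and rates under metric subregularity. To our knowledge, (2) is still the best published condition on the errors in (DIN-AVD) for a general operator $A$.

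### 1.2 Perturbations

Errors in inertial systems are usually controlled by weighted integrals of their norm. See [5], and Attouch, Fadili and Kungurtsev [2] for Hessian-driven damping. Nonsummable errors in two first-order algorithms are considered in [14].

Forcing terms of finite $p$-variation appear in the well-posedness theory of sweeping processes, for instance in Castaing, Marie and Raynaud de Fitte [9], where the convex sets have nonempty interior. We make no interiority or compactness assumption on $A$ or $S$.

### 1.3 Link with self-contracted curves

A curve is self-contracted if its distance to each of its points is nonincreasing until that point is reached. Such curves were studied by Manselli and Pucci [16] and by Daniilidis, Ley and Sabourau [12]; see also [11]. They include the gradient curves of convex functions, but not the orbits of a rotation.

We observe that the growth of $\lambda(t)$ gives the trajectories of (DIN-AVD) an approximate form of this property for *every* maximally monotone operator. We combine it with Grothendieck's factorization theorem and with an estimate in the spirit of Young's integration theory [20].

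Our counterexample goes in the opposite direction and builds a convex function from a curve. A finite-dimensional result of this kind is in [13]. The idea of steering a convex flow through infinitely many orthogonal directions goes back to Baillon [6].

### 1.4 The criterion

The modulus of variation (Chanturia [10]) of a path $F$ with values in a Banach space is

$$\nu_n(F)=\sup\Big\{\sum_{i=1}^n\|F(t_i')-F(t_i)\|:\ t_1\le t_1'\le t_2\le\dots\le t_n\le t_n'\Big\}.$$

It is invariant under changes of time.

We call $z_1,\dots,z_n\in\mathcal H$ a *Bessel family* if $\|\sum a_iz_i\|^2\le\sum a_i^2$ for all real $a_i$. For a bounded linear operator $Q$ from a real Banach space $\mathcal X$ into $\mathcal H$, set

$$\tau_n(Q)=\sup\Big\{\Big(\frac1n\sum_{i=1}^n\|Q^*z_i\|^2\Big)^{1/2}:\ (z_i)\text{ a Bessel family}\Big\}.$$

Thus $\sqrt n\,\tau_n(Q)$ is the 2-summing norm of $Q^*$ computed with $n$ vectors [19]. If $\mathcal X$ is a Hilbert space and $Q$ is compact with singular values $\sigma_1\ge\sigma_2\ge\cdots$, then

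$$\tau_n(Q)^2=\frac{\sigma_1^2+\dots+\sigma_n^2}{n}.\tag{3}$$

**Definition 1.** A path $G:[t_0,+\infty[\to\mathcal H$ is *admissible* if $G=QF$, where $Q:\mathcal X\to\mathcal H$ is a nonzero bounded operator, $F$ is a continuous path in $\mathcal X$, and some nonincreasing sequence $b_n\ge0$ satisfies

$$\nu_n(F)\le b_1+\dots+b_n\quad\text{for all }n,\tag{4}$$

$$\sum_{n\ge1}b_n\tau_n(Q)<+\infty.\tag{5}$$

Theorem 1 shows that weak convergence and the rates above hold when $E$ is admissible. Bounded variation is the special case $Q=I$.

Theorem 2 shows that, if $\dim\mathcal H=\infty$ and $\mathcal X$ is a Hilbert space, (5) is also necessary for convergence to hold for all $A$ and all errors $E=QF$ satisfying (4). For a general Banach space $\mathcal X$, it gives the slightly weaker necessary condition $b_n\tau_n(Q)=O(1/n)$.

For example, take $\mathcal H=L^2(\mathbb T^d)$, $r\ge0$ and $p>1$. Convergence holds for all $A$, and for all $E$ that are continuous with finite $p$-variation in $H^r(\mathbb T^d)$, if and only if

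$$\frac1p+\min\Big(\frac rd,\frac12\Big)>1.\tag{6}$$

### 1.5 Organization of the paper

Section 2 contains a first-order formulation and its energy inequality. The convergence theorem is proved in Section 3 and its converse in Section 4. Section 5 treats examples, $p$-variation and convex minimization, and Section 6 lists open questions. General facts on $\tau_n$ and $\nu_n$ are proved in the appendix.

## 2 A first-order formulation of (DIN-AVD)

We assume (1) throughout. A *trajectory* is a strong global solution, so $\dot x$ is locally absolutely continuous. There is exactly one for each choice of Cauchy data [3, Theorem 1]. We shall also use [3, Lemma 1 a)]:

$$\|\gamma A_\gamma(x)-\gamma'A_{\gamma'}(y)\|\le2\|x-y\|+|\gamma-\gamma'|\,\|A_\gamma(x)\|\qquad(\gamma,\gamma'>0,\ x,y\in\mathcal H).\tag{7}$$

We work in the time $s=\ln t$, in which the damping becomes constant; see [1] for such rescalings. A prime on a function denotes $d/ds$, and we keep the names $E,F,G$ for the reparametrized paths. Put

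$$a=\alpha-1,\qquad\mu(s)=\lambda\exp(2s),\qquad\varepsilon(s)=\frac\beta\lambda\exp(-s),\qquad c(s)=\frac1a\Big(\frac1\lambda-\varepsilon(s)\Big).$$

Given locally integrable *data* $(g,\varphi,\eta)$, consider the system

$$\begin{cases}\xi'=g-cw,\\ v'=\varphi-av-(c-\varepsilon)w,\\ q=\xi-v-w+\eta,\qquad w\in\mu A(q).\end{cases}\tag{8}$$

Here $\xi,v$ are locally absolutely continuous, and $w,q$ are measurable and locally bounded.

**Proposition 1.** *Let $x$ be a trajectory, and write $E=E_0+aG$ with $G$ locally absolutely continuous. Set $u(s)=x(\exp s)$ and*

$$q=J_{\mu A}(u),\qquad w=u-q,\qquad v=\frac1a(u'+\varepsilon w-E_0),\qquad\xi=u+v.$$

*Then $(\xi,v,w,q)$ solves (8) with data $(G',\,G'-E_0,\,0)$.*

*Proof.* We have $w=\mu A_\mu(u)$, which is locally Lipschitz by (7). Multiplying (DIN-AVD) by $t^2$ gives

$$u''+au'+\varepsilon(w'-2w)+w/\lambda=E'.$$

Since $\varepsilon'=-\varepsilon$, this reads $(u'+au+\varepsilon w)'+acw=E'$, which is the equation for $\xi$. Subtracting $u'=av+E_0-\varepsilon w$ from that equation gives the one for $v$. The last line of (8) holds by the definition of the resolvent. ∎

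By (1), $c(s)\to c_\infty=1/(\lambda a)<a$. Hence the form $a\|v\|^2+2c_\infty\langle v,w\rangle+c_\infty\|w\|^2$ is coercive. We fix $s_1\ge\ln t_0$ and $\theta>0$ such that, for $s\ge s_1$ and all $v,w\in\mathcal H$,

$$\frac{c_\infty}2\le c\le c_\infty,\qquad a\|v\|^2+(2c-\varepsilon)\langle v,w\rangle+c\|w\|^2\ge2\theta\big(\|v\|^2+\|w\|^2\big).\tag{9}$$

Unless an interval is specified, the spaces $L^1$, $L^2$ and $H^1$ refer to $[s_1,+\infty[$.

The energy in the next lemma is a two-solution version of the one used in [3].

**Lemma 1.** *Take two solutions of (8). Denote by hats the differences of the solutions and of their data, and let $\mathcal E=\frac12(\|\hat\xi\|^2+\|\hat v\|^2)$. Then $\langle\hat w,\hat q\rangle\ge0$ and, almost everywhere on $[s_1,+\infty[$,*

$$\mathcal E'+c\langle\hat w,\hat q\rangle+\theta\big(\|\hat v\|^2+\|\hat w\|^2\big)\le\langle\hat\xi,\hat g\rangle+C\big(\|\hat\varphi\|^2+\|\hat\eta\|^2\big).\tag{10}$$

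*In particular, $\mathcal E$ is bounded if $\hat g\in L^1$ and $\hat\varphi,\hat\eta\in L^2$.*

*Proof.* The first claim is the monotonicity of $A$. From $\hat\xi=\hat q+\hat v+\hat w-\hat\eta$ we obtain

$$\mathcal E'+c\langle\hat w,\hat q\rangle+a\|\hat v\|^2+(2c-\varepsilon)\langle\hat v,\hat w\rangle+c\|\hat w\|^2=\langle\hat\xi,\hat g\rangle+\langle\hat v,\hat\varphi\rangle+c\langle\hat w,\hat\eta\rangle.$$

The last two terms sum to at most $\theta(\|\hat v\|^2+\|\hat w\|^2)+C(\|\hat\varphi\|^2+\|\hat\eta\|^2)$, so (9) gives (10). The final claim follows from $\|\hat\xi\|\le1+\mathcal E$ and Gronwall's lemma. ∎

## 3 Asymptotic convergence under non-integrable errors

**Theorem 1.** *Let $A$ be maximally monotone with $S\ne\emptyset$, let (1) hold, and let $e$ be locally integrable. Suppose that*

$$E=E_0+G_1+\dots+G_L,\qquad\lim_{t\to+\infty}E_0(t)=0,\qquad\int_{t_0}^{+\infty}\|E_0(t)\|^2\frac{dt}t<+\infty,\tag{11}$$

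*where $G_1,\dots,G_L$ are admissible. Then every trajectory of (DIN-AVD) has the following properties.*

*(i) (convergence) It is bounded and converges weakly to a point of $S$.*

*(ii) (integral estimates) The functions*

$$t\|\dot x(t)\|^2,\qquad t^3\|A_{\lambda(t)}(x(t))\|^2,\qquad t^5\Big\|\frac d{dt}A_{\lambda(t)}(x(t))\Big\|^2,\qquad t^3\|\ddot x(t)-e(t)\|^2$$

*are integrable on $[t_0,+\infty[$.*

*(iii) (pointwise estimates) As $t\to+\infty$, outside a null set for the last two estimates,*

$$\|\dot x(t)\|=o\Big(\frac1t\Big),\qquad\|A_{\lambda(t)}(x(t))\|=o\Big(\frac1{t^2}\Big),$$

$$\Big\|\frac d{dt}A_{\lambda(t)}(x(t))\Big\|=o\Big(\frac1{t^3}\Big),\qquad\|\ddot x(t)-e(t)\|=o\Big(\frac1{t^2}\Big).$$

*Proof.* After a translation, $0\in S$. Write $G_l=Q_lF_l$ as in Definition 1. By Lemma 5, we may replace each $F_l$ by its moving average in the variable $s$ and absorb the difference in $E_0$. Then each $F_l$ is of class $C^1$, and $G=a^{-1}\sum_lQ_lF_l$ satisfies

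$$G'\in L^2,\qquad\nu_n(G)\le C\sqrt n,\qquad\lim_{s\to+\infty}G(s)\text{ exists}.\tag{12}$$

We still have $E_0\in L^2$ and $E_0\to0$. Let $u,\xi,v,w,q$ be given by Proposition 1.

**Lyapunov analysis.** Fix $T>s_1+1$ and set

$$K=1+\max_{s_1\le s\le T}\Big|\int_{s_1}^s\langle\xi,G'\rangle\Big|.$$

Our aim is to prove $K\le1+C\sqrt K$. Here and below, $C$ may depend on the trajectory and the data, but not on $T$ or $n$.

Apply Lemma 1 with the zero solution as second solution, and integrate. Since $q+w=\xi-v$ and $\langle w,q\rangle\ge0$, we have $\|q\|^2+\|w\|^2\le\|\xi-v\|^2$. Using also $\xi'=G'-cw$, we get

$$\sup_{[s_1,T]}\big(\|\xi\|^2+\|v\|^2+\|w\|^2+\|q\|^2\big)+\int_{s_1}^T\big(\langle w,q\rangle+\|v\|^2+\|w\|^2+\|\xi'\|^2\big)\le CK.\tag{13}$$

Let $W(s)=\int_{s_1}^scw$. The function $\xi+W-G$ is constant, so $\|W\|\le C\sqrt K$ on $[s_1,T]$.

**Monotonicity between two times.** Let $s_1\le r\le s\le T$. The pairs $(q(r),w(r)/\mu(r))$ and $(q(s),w(s)/\mu(s))$ belong to the graph of $A$. Therefore

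$$\begin{aligned}\langle w(r),q(s)\rangle&\le\langle w(r),q(r)\rangle+\frac{\mu(r)}{\mu(s)}\langle w(s),q(s)-q(r)\rangle\\&\le\langle w(r),q(r)\rangle+CK\exp(-2(s-r)).\end{aligned}$$

By (13), the positive part of $r\mapsto\langle W'(r),q(s)\rangle$ has integral at most $CK$ over $[s_1,s]$. The integral of the function itself is $\langle W(s),q(s)\rangle\ge-CK$. Hence the integral of its absolute value is at most $CK$.

On $I=[s_1,T-1]$ define $P(s)=\int_0^1q(s+\sigma)\,d\sigma$. Averaging the last bound gives

$$\int_{s_1}^s|\langle W'(r),P(s)\rangle|\,dr\le CK\qquad(s\in I).\tag{14}$$

Since $q=\xi-(v+w)$, we have

$$(P-\xi)(s)=\int_0^1\big(\xi(s+\sigma)-\xi(s)-(v+w)(s+\sigma)\big)\,d\sigma,$$

$$(P-\xi)'(s)=\int_0^1\xi'(s+\sigma)\,d\sigma-\xi'(s)-(v+w)(s+1)+(v+w)(s).$$

Thus $\|P-\xi\|_{H^1(I)}\le C\sqrt K$ by (13). The path $\Gamma=P+W$ differs from $(P-\xi)+G$ by a constant. Lemma 3 and (12) give

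$$\nu_n(\Gamma|_I)\le C\sqrt{nK}.\tag{15}$$

**Signed sums of increments.** Take $n$ non-overlapping subintervals of $I$, listed in increasing order, and let $\Delta_i$ denote the increment over the $i$-th one. Take signs $\omega_i=\pm1$ and put $\Sigma_j=\sum_{i\le j}\omega_i\Delta_iW$, with $\Sigma_0=0$.

The first $j-1$ intervals precede both endpoints of the $j$-th interval. Applying (14) at these two endpoints gives $|\langle\Sigma_{j-1},\Delta_jP\rangle|\le CK$. Since $\Delta_jW=\Delta_j\Gamma-\Delta_jP$ and $\|\Delta_jW\|^2\le CK$, it follows that

$$\|\Sigma_j\|^2\le\|\Sigma_{j-1}\|^2+2\|\Sigma_{j-1}\|\,\|\Delta_j\Gamma\|+CK.$$

Sum over $j$ and use (15). The number $M=\max_j\|\Sigma_j\|$ satisfies $M^2\le CM\sqrt{nK}+CnK$, so $M\le C\sqrt{nK}$. As $\Delta_i\xi=\Delta_iG-\Delta_iW$, we conclude from (12) that

$$\Big\|\sum_{i=1}^n\omega_i\Delta_i\xi\Big\|\le C\sqrt{nK}\qquad\text{for all signs }\omega_i.\tag{16}$$

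**The work of the error.** By (16) and Lemma 2 d),

$$\nu_n(Q_l^*\xi|_I)\le C\sqrt K\;n\,\tau_n(Q_l)\qquad\text{for all }n.$$

By (13), also $\|Q_l^*\xi\|\le C\sqrt K\,\tau_1(Q_l)$. Lemma 4 and condition (5) now give

$$\Big|\int_{s_1}^s\langle Q_l^*\xi,F_l'\rangle\Big|\le C\sqrt K\qquad(s\in I,\ l=1,\dots,L).$$

On the remaining interval, $\int_{T-1}^T\|\xi\|\,\|G'\|\le C\sqrt K$ because $G'\in L^2$. Hence $K\le1+C\sqrt K$. So $K$ is bounded independently of $T$, and the left side of (13) is finite for $T=+\infty$.

**Estimates.** The second equation of (8) shows that $v\in H^1$, so $v\to0$. Therefore $u'=av+E_0-\varepsilon w$ belongs to $L^2$ and tends to $0$.

By (7), $\|w'\|\le2\|u'\|+2\|w\|$ almost everywhere. Thus $w\in H^1$ and $w\to0$, and then $w'\to0$ outside a null set. Statements (ii) and (iii) follow from $ds=dt/t$ and the identities

$$t\dot x=u',\qquad t^2A_{\lambda(t)}(x)=\frac w\lambda,\qquad t^3\frac d{dt}A_{\lambda(t)}(x)=\frac{w'-2w}\lambda,$$

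$$t^2(\ddot x-e)=-\alpha u'-\frac w\lambda-\varepsilon(w'-2w).$$

**The limit.** The paths $u$, $\xi$ and $q$ are bounded, and their differences tend to $0$. Since $w/\mu\in A(q)$ tends strongly to $0$, all their weak sequential cluster points belong to $S$.

Let $z\in S$. The inequality $\langle w,z\rangle\le\langle w,q\rangle$ shows that the positive part of $\langle W',z\rangle$ is integrable. As $W$ is bounded, $\langle W,z\rangle$ converges. By (12), so does $\langle\xi,z\rangle$.

If $z_1,z_2$ are two weak cluster points, it follows that $\langle z_1-z_2,z\rangle=0$ for $z=z_1$ and for $z=z_2$. Hence $z_1=z_2$, which proves (i). ∎

**Remark 1.** Theorem 1 contains [3, Theorem 2]. If $\int t\|e\|<+\infty$, then $E$ is admissible with $Q=I$, $b_1=\int t\|e\|$ and $b_n=0$ for $n\ge2$. The first condition in (2) plays no role in convergence: by (ii), it is equivalent to the estimate $\int t^3\|\ddot x\|^2<+\infty$. The rate $o(t^{-3})$ in (iii) sharpens the bound $O(t^{-3})$ obtained in the proof in [3].

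## 4 Optimality of the criterion

**Theorem 2.** *Let $\dim\mathcal H=\infty$ and let (1) hold. Let $Q:\mathcal X\to\mathcal H$ be a nonzero bounded operator, and let $b_n\ge0$ be nonincreasing. Assume one of the following:*

*a) $\mathcal X$ is a Hilbert space and $\sum_nb_n\tau_n(Q)=+\infty$;*

*b) $\mathcal X$ is a Banach space and $\sup_nnb_n\tau_n(Q)=+\infty$.*

*Then there exist a convex Lipschitz function $f:\mathcal H\to\mathbb R$ with $0\in\operatorname{argmin}f$ and a smooth error $e$ such that:*

*(i) $E=QF$ for a smooth path $F$ satisfying (4), and $\int_{t_0}^{+\infty}t^3\|e(t)\|^2dt<+\infty$;*

*(ii) every trajectory of (DIN-AVD) with $A=\partial f$ satisfies $\|x(t)\|\to+\infty$.*

*Proof.* We construct a self-contracted curve on the unit sphere that oscillates in suitable directions, and let the error oscillate in phase with it. The work of the error is then converted into a drift along a fixed vector.

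**Choice of the directions.** We first construct a sequence $(h_n,\zeta_n)$ in $\mathcal H\times\mathcal X$. Its indices are divided into consecutive intervals, called *runs*. The $h_n$ are unit vectors, constant on each run and orthogonal for different runs. Writing $i_n$ for the position of $n$ in its run, we require:

- (D1) $|\langle h_n,Q\zeta_m\rangle|\le\langle h_n,Q\zeta_n\rangle$ for $m\ge n$;
- (D2) $\|\zeta_n\|\le b_{\iota(n)}$ for an injective map $\iota$;
- (D3) $\sum_n\langle h_n,Q\zeta_n\rangle/\sqrt{i_n}=+\infty$;
- (D4) the orthogonal complement $\mathcal K$ of all the $h_n$ and $Q\zeta_n$ is infinite-dimensional.

Suppose first that $\sum b_n/\sqrt n=+\infty$. Take a unit vector $\zeta$ with $Q\zeta\ne0$, and use a single infinite run with $h_n=Q\zeta/\|Q\zeta\|$ and $\zeta_n=b_n\zeta$.

Suppose now that $\sum b_n/\sqrt n<+\infty$. Then $\sqrt n\,b_n$ is bounded, since $(b_n)$ is nonincreasing. Let $V\subset\mathcal H$ be a finite-dimensional subspace and $n_0\ge0$ an integer. It suffices to produce a finite block of runs such that:

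- (D1) and (D2) hold within the block, with $\iota>n_0$;
- all its vectors $h_n$ and $Q\zeta_n$ lie in $V^\perp$;
- it contributes at least $1$ to the sum in (D3).

Indeed, we can then concatenate such blocks. After each block we raise $n_0$ above the values of $\iota$ already used. We also add to $V$ the vectors $h_n,Q\zeta_n$ of the block, and then one unit vector orthogonal to the resulting space. These extra vectors ensure (D4).

Let $Q_V$ be the restriction of $Q$ to $\mathcal X_V=\{\zeta:Q\zeta\perp V\}$, regarded as an operator into $V^\perp$. The subspace $\mathcal X_V$ is closed and of finite codimension, so there is a bounded projection $\Pi$ onto it. The operator $Q-Q_V\Pi$ has finite rank. By Lemma 2 b),

$$\tau_n(Q)\le\|\Pi\|\,\tau_n(Q_V)+C_V/\sqrt n.$$

Hence $Q_V$ inherits hypothesis a) or b). In the next two paragraphs we write $\tau_n=\tau_n(Q_V)>0$.

*Case a).* Choose $N$ with $\sum_{n\le N}b_{n+n_0}\tau_n\ge2$. This is possible because $\tau_n\ge\tau_{n+n_0}$. By Lemma 2 c), there is a finite-dimensional subspace of $V^\perp$ that contains, for each $n\le N$, an orthonormal family $z_1,\dots,z_n$ with $\sum\|Q_V^*z_i\|^2\ge n\tau_n^2/2$. Diagonalize the form $\|Q_V^*\cdot\|^2$ on this subspace, with orthonormal eigenvectors $\bar h_k$ and eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$. Ky Fan's maximum principle gives $\sum_{k\le n}\sigma_k^2\ge n\tau_n^2/2$ for $n\le N$. For $\sigma_k>0$, the unit vectors $\bar\zeta_k=Q_V^*\bar h_k/\sigma_k\in\mathcal X_V$ satisfy $\langle\bar h_l,Q\bar\zeta_k\rangle=\sigma_k\delta_{kl}$.

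Rank the pairs $(k,i)$, $i\ge1$, by nonincreasing value of $\sigma_k/\sqrt i$. For $n\le N$, the $n$-th pair has value at least $\tau_n/2$, because

$$\sum_{k\le n}\lfloor4\sigma_k^2/\tau_n^2\rfloor\ge2n-n=n.$$

Keep the first $N$ pairs. If the $n$-th pair is $(k,i)$, attach to it $(\bar h_k,\,b_{n+n_0}\bar\zeta_k)$. Now list these pairs in lexicographic order. The pairs with a given $k$ form a run, in which $(k,i)$ has position $i$ and the coefficients $b_{n+n_0}$ are nonincreasing. So (D1) and (D2) hold, and the block contributes at least $\frac12\sum_{n\le N}b_{n+n_0}\tau_n\ge1$ to (D3).

*Case b).* Both $(b_n)$ and $(\tau_n)$ are nonincreasing, so we can choose $n\ge n_0$ with $nb_{3n}\tau_n\ge2$. Take orthonormal vectors $\bar h_1,\dots,\bar h_n\in V^\perp$ and unit vectors $\bar\zeta_k\in\mathcal X_V$ such that the numbers $\sigma_k=\langle\bar h_k,Q\bar\zeta_k\rangle$ satisfy

$$n\tau_n^2/2\le\sum_k\sigma_k^2\le n\tau_n^2.$$

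Replace each $\bar\zeta_k$ by a maximizer of $\langle\bar h_k,Q\,\cdot\rangle$ over the original finite set $\{\pm\bar\zeta_l\}$. Both bounds persist, and now $|\langle\bar h_k,Q\bar\zeta_l\rangle|\le\sigma_k$ for all $k,l$. Let the $k$-th run consist of $L_k=\lceil\sigma_k^2/\tau_n^2\rceil$ copies of $(\bar h_k,b_{3n}\bar\zeta_k)$. Then (D1) holds. There are at most $2n$ terms, so (D2) holds with $\iota$ taking values in $]n,3n]$. The contribution to (D3) is at least $b_{3n}\sum_k\sigma_k\sqrt{L_k}\ge nb_{3n}\tau_n/2\ge1$.

This establishes (D1)–(D4). We finally divide all the $\zeta_n$ by $8a$. Then (D1), (D3) and (D4) remain true, and $\|\zeta_n\|\le b_{\iota(n)}/(8a)$.

**A curve on the unit sphere.** Choose in $\mathcal K$ a unit vector $\kappa_*$ and, for each run, a sequence $\kappa_0,\kappa_1,\dots$, so that all these vectors together are orthonormal. For a run with direction $h$ and length $L\le\infty$, define

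$$Z_0=10\kappa_0,\qquad Z_j=Z_{j-1}+\kappa_j+\kappa_{j+1}+\tfrac12(-1)^{j-1}h\qquad(1\le j\le2L).$$

Let $Z$ run through the polygon with these vertices, and put $U=Z/\|Z\|$. The last point of a finite run lies in $\mathcal K$ and is orthogonal to the first point of the next run. Join these two points by a quarter of a great circle. We claim that the resulting curve satisfies

$$\langle U(r),U(r'')\rangle\le\langle U(r'),U(r'')\rangle\qquad(r\le r'\le r'').\tag{17}$$

It suffices to check that each tangent vector has a nonnegative product with every later point.

On $[Z_{j-1},Z_j]$, with $D=Z_j-Z_{j-1}$, the tangent to $U$ is a positive multiple of

$$Y=D-\vartheta Z,\qquad\vartheta=\frac{\langle Z,D\rangle}{\|Z\|^2},\qquad|\vartheta|\le\frac{2+1+1/4}{100}.$$

We have $\langle Y,Z\rangle=0$ and $\langle Y,D\rangle=\|Y\|^2$, so $\langle Y,Z_j\rangle\ge0$. Moreover:

- $\langle Y,\kappa_{j+1}\rangle\ge0.96$;
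- $\langle Y,\kappa_l\rangle=0$ for $l>j+1$;
- $\langle Y,h\rangle$ is within $0.02$ of $\frac12(-1)^{j-1}$.

Hence $\langle Y,Z_m-Z_j\rangle\ge0.96-0.26>0$ for $m>j$. Every later point of the curve is a nonnegative combination of $Z$ and the $Z_m$ with $m\ge j$, plus a vector orthogonal to the span of the run. Its product with $Y$ is therefore nonnegative.

On a quarter circle $\cos\phi\,U_-+\sin\phi\,U_+$, the tangent is $-\sin\phi\,U_-+\cos\phi\,U_+$. Its product with the later points of that arc is nonnegative. All subsequent points are orthogonal to $U_-$ and have a nonnegative product with $U_+$. This proves (17).

To the index $n$, with $i=i_n$, we attach the two arcs coming from $[Z_{2i-2},Z_{2i-1}]$ and $[Z_{2i-1},Z_{2i}]$. By the sign of $\langle Y,h\rangle$, the coordinate $\langle U,h_n\rangle$ increases on the first arc from $0$ to

$$\frac1{2\|Z_{2i-1}\|}\ge\frac1{22\sqrt i},\tag{18}$$

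and decreases to $0$ on the second. Here we used $\|Z_{2i-1}\|^2\le95+8i$.

**The drift.** Subdivide the $l$-th arc of the curve, quarter circles included, so finely that the squares of the chords sum to at most $2^{-l}$. We define a sequence of states $(U_j,\Phi_j)\in\mathcal H\times\mathcal X$, starting from the initial point of the curve and $\Phi_1=0$. For $n=1,2,\dots$ in turn:

1. set $\Phi$ to $-\zeta_n$, then move $U$ through the subdivision points of the first arc of $n$;
2. set $\Phi$ to $\zeta_n$, then move $U$ through those of the second arc;
3. set $\Phi$ to $0$, then, if $n$ ends a run, move $U$ through those of the quarter circle.

Each step changes at most one of the two components. Put $\ell_j=\langle U_j-U_{j+1},Q\Phi_j\rangle$.

For a step on an arc of $n$, we have $U_j-U_{j+1}\in\mathbb Rh_n\oplus\mathcal K$. Our choice of signs and (D1) then give

$$\ell_j=|\langle U_j-U_{j+1},h_n\rangle|\,\langle h_n,Q\zeta_n\rangle,\qquad\langle U_j-U_{j+1},Q\Phi_m\rangle\le\ell_j\quad(m\ge j).\tag{19}$$

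For all other steps, both sides of the last inequality vanish. By (18) and (D3), $\sum\ell_j=+\infty$.

Define $y_1=1$ and $y_{j+1}=y_j+\ell_j/y_j$. Since $y_{j+1}^2\ge y_j^2+2\ell_j$, the sequence $(y_j)$ is nondecreasing and tends to $+\infty$. Set

$$z_j=U_j+y_j\kappa_*,\qquad d_j=z_j-z_{j+1},\qquad x_j=z_j+Q\Phi_j.$$

We claim that

$$\sum_j\|d_j\|^2<+\infty,\qquad\langle d_j,x_j\rangle\ge0,\qquad\langle d_j,x_m-x_j\rangle\le0\quad(m\ge j).\tag{20}$$

The first property follows from $\|d_j\|\le C\|U_j-U_{j+1}\|$. For the second,

$$\langle d_j,x_j\rangle=\big(1-\langle U_{j+1},U_j\rangle\big)+\ell_j-y_j(y_{j+1}-y_j)=1-\langle U_{j+1},U_j\rangle\ge0.$$

For the third, let $m>j$ and write

$$\begin{aligned}\langle d_j,x_m-x_j\rangle={}&\langle U_j-U_{j+1},U_m\rangle-\big(1-\langle U_{j+1},U_j\rangle\big)\\&-(y_{j+1}-y_j)(y_m-y_j)+\big(\langle U_j-U_{j+1},Q\Phi_m\rangle-\ell_j\big).\end{aligned}$$

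All four terms are nonpositive, the first by (17) and the last by (19).

**The function and the error.** Starting from the time $s_1$ in (9), put $s_{j+1}=s_j+j^2$, $I_j=[s_j,s_{j+1}[$ and $\gamma_j=\big(\int_{I_j}c\mu\big)^{-1}$. Then, for all $s$,

$$\gamma_j\mu(s)\le C\exp(-2(s_{j+1}-s)).\tag{21}$$

Define

$$f(x)=\sum_{j\ge1}\gamma_j\max\{0,\langle d_j,x-x_j\rangle\}.$$

By (20), every term vanishes at $0$. Also $\sum\gamma_j\|d_j\|<+\infty$. So $f$ is finite, convex and Lipschitz, and $0$ is a minimizer.

Let $\psi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Set $\Phi=0$ before $s_1$, and

$$\Phi(s)=\Phi_j+\psi\Big(\frac{s-s_j}{j^2}\Big)(\Phi_{j+1}-\Phi_j)\qquad(s\in I_j).$$

Put $G=Q\Phi$, $F=a\Phi$, $E=QF=aG$ and $e(t)=t^{-2}E'(\ln t)$. Then $E$ is the accumulated error of $e$, and

$$\int t^3\|e\|^2dt=\int\|E'\|^2ds\le C\sum_jj^{-2}<+\infty.$$

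The path $F$ consists of successive loops based at $0$. The $n$-th loop has length $4a\|\zeta_n\|\le b_{\iota(n)}/2$. Given $N$ non-overlapping time intervals, only the loops that contain one of their endpoints in their interior contribute to the increments. There are at most $2N$ such loops, so

$$\nu_N(F)\le\tfrac12(b_1+\dots+b_{2N})\le b_1+\dots+b_N.$$

This proves (i).

**Divergence.** For $s\in I_j$ set

$$q^*(s)=z_j+G(s),\qquad\xi^*(s)=q^*(s)-\Big(\gamma_j\int_{s_j}^sc\mu\Big)d_j.$$

The path $\xi^*$ is continuous and piecewise smooth, with $(\xi^*)'=G'-c\mu\gamma_jd_j$ on $I_j$. We have $q^*(s)\in[x_j,x_{j+1}]$, and $q^*(s)=x_j$ whenever $d_j\neq0$.

We choose a subgradient at $q^*(s)$ of the $m$-th term of $f$ as follows.

- For $m<j$, we take $0$. This is allowed by (20).
- For $m=j$, we take $\gamma_jd_j$. This is allowed because $\langle d_j,q^*(s)-x_j\rangle=0$.
- For $m>j$, we take $\gamma_md_m$ if $\langle d_m,q^*(s)-x_m\rangle>0$, and $0$ otherwise.

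Summing and multiplying by $\mu$, we obtain a measurable function $w^*=\mu\gamma_jd_j+\rho\in\mu\,\partial f(q^*)$, where $\rho$ collects the terms with $m>j$. By (21),

$$\|\rho(s)\|\le C\sum_{m:\,s_m>s}\exp(-2m^2)\exp(-2(s_m-s)),$$

so $\rho\in L^1\cap L^2$. On $I_j$, both $\|\mu\gamma_jd_j\|$ and $\|q^*-\xi^*\|$ are at most $C\|d_j\|\exp(-2(s_{j+1}-s))$. Hence $w^*$ and $q^*-\xi^*$ belong to $L^2$, by (20).

Thus $(\xi^*,0,w^*,q^*)$ solves (8) for $A=\partial f$, with data

$$\big(G'+c\rho,\quad(c-\varepsilon)w^*,\quad q^*-\xi^*+w^*\big).$$

By Proposition 1, any trajectory gives a solution $(\xi,v,w,q)$ with data $(G',G',0)$. The difference of the two sets of data lies in $L^1\times L^2\times L^2$. By Lemma 1, $\xi-\xi^*$ and $v$ are bounded, and so is $u-\xi^*$. Finally, $\langle\xi^*(s),\kappa_*\rangle\ge y_j$ on $I_j$, and $y_j\to+\infty$. This proves (ii). ∎

## 5 Some consequences

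### 5.1 Two examples

Let $h\ne0$ be a fixed vector. For $e(t)=\sin(t^3)\,h$, an integration by parts gives $E(t)=\text{const}+O(1/t)$. Theorem 1 applies, although $e$ does not tend to $0$.

Slow oscillations need the admissible part of (11). Take $t_0>1$ and

$$e(t)=\frac{\sin\sqrt{\ln t}}{t^2(\ln t)^r}\,h,\qquad\frac34<r\le1.$$

In the variable $y=\sqrt{\ln t}$, we have $dE/dy=2y^{1-2r}\sin y\;h$. Both $\int t\|e\|\,dt$ and $\int\|E-E(\infty)\|^2\,dt/t$ are infinite.

However, the increment of $E$ over $[y,y']$ has norm at most $C\int_y^{\min(y',\,y+1)}z^{1-2r}dz$. So (4) holds with $\mathcal X=\mathbb R$, $Q\zeta=\zeta h$ and $b_n=Cn^{1-2r}$. Since $\tau_n(Q)=\|h\|/\sqrt n$ and $r>3/4$, the path $E$ is admissible.

### 5.2 Errors of finite $p$-variation

A path $F$ has finite $p$-variation if the sums $\sum\|F(t_{i+1})-F(t_i)\|^p$ are bounded over all finite increasing sequences $(t_i)$. For $Q\ne0$ put

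$$\gamma(Q)=\liminf_{n\to\infty}\frac{\ln(1/\tau_n(Q))}{\ln n}\in\Big[0,\frac12\Big].$$

**Corollary 1.** *Assume (1), and let $p>1$ and $\gamma=\gamma(Q)$.*

*a) If $1/p+\gamma>1$, the conclusions of Theorem 1 hold for every maximally monotone $A$ with a zero whenever $E=QF$ with $F$ continuous and of finite $p$-variation.*

*b) If $\dim\mathcal H=\infty$ and $1/p+\gamma<1$, there are such an operator and such an error for which all trajectories tend to infinity in norm. This remains true when $1/p+\gamma=1$, provided that $\mathcal X$ is a Hilbert space and $\inf_nn^\gamma\tau_n(Q)>0$.*

*Proof.* a) Hölder's inequality gives $\nu_n(F)\le Cn^{1-1/p}$. Hence (4) and (5) hold with $b_n=Cn^{-1/p}$.

b) Under (4), the $n$-th largest increment of $F$ along a partition has norm at most $(b_1+\dots+b_n)/n$. By Hardy's inequality, $F$ has finite $p$-variation if $(b_n)\in\ell^p$. When $1/p+\gamma<1$, apply Theorem 2 b) with $b_n=n^{-r}$, where $1/p<r<1-\gamma$. In the case of equality, apply Theorem 2 a) with $b_n=n^{-1/p}/\ln(n+1)$. ∎

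In infinite dimension, this settles the following cases, endpoints included.

- For $Q=I$ we have $\tau_n=1$, and no $p>1$ is allowed.
- For a nonzero Hilbert–Schmidt operator, $\tau_n$ is of order $n^{-1/2}$ by (3), and the exact condition is $p<2$. This includes errors acting in a single direction.
- For $r>0$, the embedding $H^r(\mathbb T^d)\subset L^2(\mathbb T^d)$ has singular values of order $n^{-r/d}$. By (3), $\gamma=\min(r/d,1/2)$ and $\inf n^\gamma\tau_n>0$. The exact condition is therefore (6).

### 5.3 The convex case

Let $f$ be proper, convex and lower semicontinuous, and let $f_\lambda$ be its Moreau envelope. The following statement extends [3, Theorem 3].

**Corollary 2.** *Assume (1) and (11), and let $A=\partial f$ with $\operatorname{argmin}f\ne\emptyset$. Then every trajectory satisfies*

$$0\le f\big(\operatorname{prox}_{\lambda(t)f}x(t)\big)-\min f\le f_{\lambda(t)}(x(t))-\min f=o(1/t^2),$$

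*and $\int_{t_0}^{+\infty}t\big(f_{\lambda(t)}(x(t))-\min f\big)dt<+\infty$.*

*Proof.* The first two inequalities follow from the definition of $f_\lambda$. With the notation of Section 3, where $0\in S$, convexity gives

$$\mu\big(f_\mu(u)-\min f\big)\le\langle w,u\rangle=\langle w,q\rangle+\|w\|^2.$$

The right side tends to $0$ and is integrable in $s$. ∎

## 6 Conclusion, perspective

In infinite dimension, and for errors measured in a Hilbert norm, the series $\sum b_n\tau_n(Q)$ decides whether (DIN-AVD) tolerates the class of errors defined by $Q$ and $(b_n)$. The answer is the same for convex Lipschitz functions as for all maximally monotone operators. It does not depend on $\alpha$, $\beta$ or $\lambda$ within the range (1).

The criterion concerns classes of errors. We do not claim that every individual error outside (11) causes divergence. For general Banach norms, a gap remains between the sufficient condition (5) and the necessary condition $b_n\tau_n(Q)=O(1/n)$. It would be interesting to close this gap, and to carry the estimate (16) over to the proximal algorithms obtained by discretizing (DIN-AVD).

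## A Auxiliary results

**Lemma 2.** *Let $Q:\mathcal X\to\mathcal H$ be a bounded operator.*

*a) The sequence $\tau_n(Q)$ is nonincreasing, $\tau_1(Q)=\|Q\|$, and $\tau_n(Q)\ge\|Q\|/\sqrt n$. It is unchanged if $\mathcal H$ is replaced by a closed subspace containing the range of $Q$.*

*b) $\tau_n$ is subadditive, $\tau_n(Q\Pi)\le\|\Pi\|\tau_n(Q)$ for every bounded $\Pi$, and $\tau_n(Q)=O(1/\sqrt n)$ if $Q$ has finite rank.*

*c) If $\dim\mathcal H=\infty$, orthonormal families suffice in the definition of $\tau_n(Q)$.*

*d) If $y_1,\dots,y_n\in\mathcal H$ satisfy $\|\sum\omega_iy_i\|\le M$ for all signs $\omega_i$, then*

$$\sum_i\|Q^*y_i\|\le\sqrt{\pi/2}\;M\sqrt n\;\tau_n(Q).$$

*Proof.* a) A Bessel family remains one if we delete a vector, append zero vectors, or apply an orthogonal projection. For monotonicity, delete the vector with the smallest $\|Q^*z_i\|$.

b) The first two properties are immediate. For an operator of rank one, use $\sum_i\langle z_i,h\rangle^2\le\|h\|^2$. The finite rank case follows by subadditivity.

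c) A Bessel family is the image of the canonical basis under a contraction $B:\mathbb R^n\to\mathcal H$. Let $R:\mathbb R^n\to\mathcal H$ be an isometry whose range is orthogonal to that of $B$. Then $B$ is the midpoint of the two isometries $B\pm R(I-B^*B)^{1/2}$, and $\sum\|Q^*z_i\|^2$ is a convex function of $B$.

d) We use the little Grothendieck theorem [18, Section 5]. It states that for every linear map $B:\ell_\infty^n\to\mathcal H$ there are weights $m_i\ge0$ with

$$\sum_im_i^2\le\frac\pi2\|B\|^2\qquad\text{and}\qquad\|B\mathbf a\|^2\le\sum_im_i^2a_i^2\quad\text{for all }\mathbf a\in\mathbb R^n.$$

The map $B\mathbf a=\sum a_iy_i$ has norm at most $M$. Hence $y_i=m_iz_i$ for a Bessel family $(z_i)$, and the Cauchy–Schwarz inequality concludes the proof. ∎

Formula (3) follows from a), c) and Ky Fan's maximum principle.

**Lemma 3.** *For any interval $I$ and any $R\in H^1(I;\mathcal H)$, we have $\nu_n(R)\le3\sqrt n\,\|R\|_{H^1(I)}$.*

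*Proof.* The increment of $R$ over a subinterval $J$ has norm at most $3\|R\|_{H^1(J)}$. For $|J|\le1$ this follows from the Cauchy–Schwarz inequality. For $|J|>1$ it follows from

$$\sup_J\|R\|^2\le\int_J\big(\|R\|^2+2\|R\|\|R'\|\big)\le2\|R\|_{H^1(J)}^2.$$

Sum over $n$ non-overlapping intervals and apply the Cauchy–Schwarz inequality again. ∎

**Lemma 4.** *Let $I$ be a compact interval, $\phi\in C(I;\mathcal X^*)$ and $F\in C^1(I;\mathcal X)$. Let $\tau_n>0$ and $b_n\ge0$ be nonincreasing sequences. Suppose that $\|\phi\|\le\tau_1$, that $\nu_n(\phi)\le n\tau_n$ for all $n$, and that (4) holds. Then*

$$\Big|\int_I\langle\phi,F'\rangle\Big|\le18\sum_nb_n\tau_n.$$

*Proof.* Put $\delta_j=2^{-j}\tau_1$ and $N_j=\#\{n:\tau_n\ge\delta_j\}\in[1,+\infty]$. Let $\phi_0=0$. For $j\ge1$, let $\phi_j$ be the step function that starts at the initial value of $\phi$ and is reset to the current value of $\phi$ whenever $\|\phi-\phi_j\|$ reaches $\delta_j$.

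By uniform continuity, the number $n$ of resets is finite. If $n\ge1$, then $n\delta_j\le\nu_n(\phi)\le n\tau_n$, so $n\le N_j$.

Thus $\phi_j-\phi_{j-1}$ is a step function with at most $3N_j$ pieces and with norm at most $3\delta_j$. By (4),

$$\Big|\int_I\langle\phi_j-\phi_{j-1},F'\rangle\Big|\le3\delta_j\sum_{n\le3N_j}b_n\le9\delta_j\sum_{n:\,\tau_n\ge\delta_j}b_n.$$

Sum over $j$, using that $\phi_j\to\phi$ uniformly and that $\sum_{j:\,\delta_j\le\tau_n}\delta_j\le2\tau_n$. ∎

**Lemma 5.** *Let $F:[s_0,+\infty[\to\mathcal X$ be continuous and satisfy (4) and (5), with $Q\neq0$ and $(b_n)$ nonincreasing. Then $\nu_n(F)=O(\sqrt n)$, and $F$ has a limit at $+\infty$. The moving average $\bar F(s)=\int_0^1F(s+\sigma)\,d\sigma$ is of class $C^1$ and satisfies (4). Both $F-\bar F$ and $\bar F'$ are square integrable and tend to $0$.*

*Proof.* By Lemma 2 a), $B=\sum b_n/\sqrt n$ is finite. Hence

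$$\nu_n(F)\le b_1+\dots+b_n\le B\sqrt n.$$

In particular $\nu_n(F)=o(n)$, which forces $F$ to be Cauchy at $+\infty$. Also $b_n\le B/\sqrt n$, so $\sum b_n^2\le B^2$.

Let $O(s)$ be the diameter of $F([s,s+1])$. It tends to $0$ and bounds both $\|F(s)-\bar F(s)\|$ and $\|\bar F'(s)\|$. For fixed $s$, the $n$-th largest of the numbers $O(s+m)$, $m=0,1,\dots$, is at most $(b_1+\dots+b_n)/n$. Hardy's inequality gives $\sum_mO(s+m)^2\le4B^2$. Integrating over $s\in[s_0,s_0+1]$ shows that $O$ is square integrable.

Finally, $\nu_n(\bar F)\le\nu_n(F)$ by the triangle inequality. ∎
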